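# Decomposable Submodular Flow with Polynomially Bounded Data in Almost the Time of One Minimization per Summand

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Iwata showed that a submodular flow algorithm need not pay for repeated calls to submodular function minimization (SFM). In many applications the submodular function is a sum of functions $f_i$, each depending on only $k_i$ vertices. In the algorithms known for this case, the cost of the flow computation and the cost of handling the summands multiply each other. We show that they can be made to add.

For polynomially bounded integer data, we give a randomized algorithm that finds a minimum cost submodular flow and optimal node prices in time
$$\Big(m+\sum_i (k_i^2\gamma_i+k_i^3)\Big)^{1+o(1)}.$$
Here $m$ is the number of arcs, $\gamma_i$ is the time to evaluate $f_i$, and real arithmetic has unit cost. Up to the $o(1)$, this is the time to read the graph and to minimize each summand once, in isolation, with the fastest published SFM algorithm. The same bound holds for minimizing $\sum_i f_i$. For $r$ summands of size $k$, it lowers the running time from roughly $r(k^6\gamma+k^7)$ to $(r(k^2\gamma+k^3))^{1+o(1)}$.

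## 1. Introduction

A set function $f$ on a finite set $V$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad (X,Y\subseteq V).$$
When $f(\emptyset)=0$, its *base polytope* $\mathrm B(f)$ consists of the vectors $x\in\mathbf R^V$ with $x(V)=f(V)$ and $x(X)\le f(X)$ for all $X$. Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ arcs, and let $\partial\varphi(v)$ be the net outflow of $\varphi\in\mathbf R^E$ at $v$. The *minimum cost submodular flow problem* of Edmonds and Giles [9] is
$$\text{(SF)}\qquad \min\{\,c\cdot\varphi \mid l\le\varphi\le u,\ \partial\varphi\in \mathrm B(f)\,\},$$
where $f(V)=0$.

The early algorithms for (SF) imitate network flow algorithms and call an SFM routine at every step. Fleischer and Iwata [12] merged the two levels. They obtained a maximum submodular flow, and optimal prices for (SF), each within the time then needed for a single combinatorial minimization. For polynomially bounded integer data, the cutting plane method of Lee, Sidford, and Wong [19] later solved both SFM and (SF) in $\tilde O(n^2\gamma+n^3)$ time, where $\gamma$ is the time for one evaluation. This remains the best published bound for SFM. Ene and Nguyen [10] recently attained it with a strongly polynomial algorithm.

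These bounds treat $f$ as one function of $n$ variables. Usually $f$ is *decomposable*:
$$f(X)=\sum_{i=1}^r f_i(X\cap V_i),\qquad |V_i|=k_i, \tag{1.1}$$
with each $f_i$ submodular and given by its own oracle. In the polymatroidal networks of Hassin [14] and Lawler and Martel [18], the summands constrain the arcs at individual vertices. Minimizing a function of the form (1.1), a basic task in image segmentation and hypergraph partitioning, is also a submodular flow problem [11, 17]. When all $k_i=1$ we have ordinary minimum cost flow. That problem is solvable in $m^{1+o(1)}$ time [4, 5], and a near-linear bound has been announced [23].

Thus good algorithms are known at the two extremes, but much less is known in between. Axiotis, Karczmarz, Mukherjee, Sankowski, and Vladu [2] minimize (1.1) in $\tilde O(k^2)$ iterations, where $k=\max_i k_i$. Each iteration uses $\tilde O(1)$ maximum flow computations and $O(k_i^2)$ minimizations of each $f_i$. For summands of equal size, this amounts to roughly $r(k^6\gamma+k^7)$ time. Dong, Jiang, Lee, Padmanabhan, and Ye [8] need only $\tilde O(rk^2)$ evaluations, but each of their steps takes time polynomial in the size of the whole instance.

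### Our Contributions

We show that one minimization per summand is all that has to be paid. Let $\gamma_i\ge1$ be a known bound on the time to evaluate $f_i$, and put
$$N=m+\sum_{i=1}^r (k_i^2\gamma_i+k_i^3).$$
Throughout, real arithmetic operations, square roots, and uniform or normal random numbers have unit cost. "With high probability" means with probability $1-N^{-\alpha}$ for any desired constant $\alpha$.

**Theorem 1.1:** *Let $f$ have the form (1.1). Suppose that $l,u,c$ and all values of the $f_i$ are integers of absolute value $N^{O(1)}$. There is a randomized algorithm that runs in $N^{1+o(1)}$ time and, with high probability, either correctly reports that* (SF) *is infeasible or returns an integral optimal flow and integral optimal node prices.*

**Corollary 1.2:** *If the $f_i$ take integer values of absolute value $N^{O(1)}$, where $N=\sum_i(k_i^2\gamma_i+k_i^3)$, then a minimizer of (1.1) can be found with high probability in $N^{1+o(1)}$ time.*

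The supports may overlap arbitrarily and may have very different sizes. Up to the $o(1)$, Theorem 1.1 contains the bound of [5] for network flow and the bound of [19] for general $f$. As far as we know, it is new even for a single function on $k$ terminals of a large graph, where it gives $(m+k^2\gamma+k^3)^{1+o(1)}$. Since the summands could be unrelated, a polynomial improvement in their contribution would require a faster SFM algorithm. Unlike the algorithms of [12], ours is neither combinatorial nor strongly polynomial, and we do not analyze bit precision.

As in [7, 12], we represent a base of each summand as a combination of extreme bases, and we never compute an exchange capacity. A logarithmic barrier on the coefficients supplies a price vector and an ellipsoidal norm. Flow is moved by the minimum ratio cycle data structure of [4], which understands only lengths of graph edges. Three ideas connect the two.

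First, we pass from the ellipsoid to a graph by Gaussian comparison (Section 3). Suppose an inequality for a base polytope survives a few Gaussian perturbations. Then it nearly survives *every* perturbation that is Lipschitz in the associated metric, at a polylogarithmic loss in scale. This replaces the approximation of $f_i$ by a cut function in [2], which loses a factor of $k_i^2$.

Second, prices must respond to the flow about $k_i$ times between two steps of the barrier method. We let them respond to one sampled edge at a time, so that each response costs about $k_i$ operations (Section 5.2).

Third, we cannot afford to check all these prices with the greedy algorithm. We show that only their time average has to be valid, and that $\tilde O(k_i)$ successful checks suffice to guarantee this (Section 5.3). The rule of querying an oracle only when an inner and an outer description disagree comes from [8]. There the outer description is optimized globally. Here it is private to the summand.

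## 2. Preliminaries

We assume that $N$ is sufficiently large and put $L=\lceil\ln^2N\rceil$. The notation $\tilde O$ hides powers of $L$. A probability of $e^{-\Omega(L)}$ is *negligible*, and polynomially many negligible events may be ignored.

We write $\chi_v$ for a unit vector and $\|\cdot\|$ for the Euclidean norm. For positive definite $M$, let $\|w\|_M=(w^{\mathrm T}Mw)^{1/2}$. Its dual norm is $\|\cdot\|_{M^{-1}}$.

We use the following standard facts [13]. All set functions vanish on $\emptyset$.

- The base polytope of a sum is the sum of the base polytopes.
- The greedy algorithm maximizes a linear function over $\mathrm B(f_i)$ with $k_i$ evaluations.
- A base maximizes a linear function if and only if no feasible direction $\chi_v-\chi_{v'}$ improves it.
- The function $\hat f(\pi)=\max\{\pi\cdot y\mid y\in\mathrm B(f)\}$ is submodular on the lattice $\mathbf R^V$, and $\hat f(\pi+\alpha\mathbf 1)=\hat f(\pi)+\alpha f(V)$.

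Most of the paper concerns the *block problem*
$$\text{(BP)}\qquad \min\Big\{\,c\cdot x=\sum_i c_i\cdot x_i \;\Big|\; \sum_i x_i=b,\ \ x_i\in B_i \text{ for all } i\Big\}.$$
Each *block* $B_i\subseteq\mathbf R^{V_i}$ is a base polytope with $k_i\ge2$, and $V=\bigcup_iV_i$. Let OPT be the optimal value and let $C=\max\{1,\max_i\|c_i\|_\infty\}$.

To write (SF) in this form, give each arc $e=(v,v')$ the block
$$\{\varphi(e)(\chi_{v'}-\chi_v)\mid l(e)\le\varphi(e)\le u(e)\}$$
with cost vector $c(e)\chi_{v'}$. Give each summand its base polytope with cost zero, and move summands with $k_i=1$ to the right-hand side. This changes $N$ by a constant factor. For (BP) we therefore set
$$W_i=k_i\gamma_i+k_i^2,\qquad N=\sum_i W_ik_i .$$

**Lemma 2.1:** *Suppose* (BP) *is feasible, $\sum_ix_i=b$, and each $x_i$ is within distance $\delta$ of $B_i$. Then $c\cdot x\ge\mathrm{OPT}-3N^2C\delta$.*

Proof. Let $x^*$ be optimal. By LP duality there is a $\pi\in\mathbf R^V$ such that each $x_i^*$ maximizes $(\pi|_{V_i}-c_i)\cdot y$ over $B_i$. These conditions on $\pi$ are difference constraints with right-hand sides of absolute value at most $2C$. Hence we may take $\|\pi\|_\infty\le2nC$. Then
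$$c\cdot(x-x^*)=\sum_i(c_i-\pi|_{V_i})\cdot(x_i-x_i^*)\ge-\delta\sum_i\|c_i-\pi|_{V_i}\|\ge-3N^2C\delta. \qquad■$$

We use the fully dynamic minimum ratio cycle data structure of Chen, Kyng, Liu, Meierhans, and Probst Gutenberg. It represents a cycle by a few edges and a few paths in a maintained forest. As in [4, 5], dynamic trees on this forest allow one to push flow around the cycle, read the flow on an edge, and detect edges whose flow has changed.

**Theorem 2.2 ([4, Section 3]):** *There is a $\Lambda=N^{o(1)}$, $\Lambda\ge 1$, and a deterministic data structure with the following properties. It stores a multigraph of size $\tilde O(N)$ in which each oriented edge $e$ has a length $\ell_e>0$, a gradient $g_e$, and a flow of either sign. A step size $\Gamma>0$ is fixed. The numbers $\ell_e,1/\ell_e,|g_e|,\Gamma,1/\Gamma$ and the number of operations are at most $N^{O(1)}$. After $N^{1+o(1)}$ preprocessing time, each of the following operations takes amortized time $\Lambda$.*

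⟨i⟩ *Insert an edge with flow zero, or delete an edge and return its flow.*

⟨ii⟩ Augment. *This either adds to the flow a circulation $\psi$ with $\sum_e\ell_e|\psi_e|=\Gamma$ and $g\cdot\psi\le-\Gamma/\Lambda$, or it* stalls. *If it stalls, then every circulation $\psi$ satisfies*
$$g\cdot\psi+\sum_e\ell_e|\psi_e|\ge0. \tag{2.1}$$

*Moreover,* Augment *reports the flows of some edges. The flow on each edge $e$ always lies within $\Gamma/\ell_e$ of its last reported value, which is initially zero.*

We also use the spanner algorithm of Baswana and Sen [3]. Given a metric on $k\le N$ points, it finds a graph with at most $kL$ edges that preserves all distances within a factor of $L$. This takes $\tilde O(k^2)$ time and fails with negligible probability.

Finally, $R\ge1$ denotes a number of size $N^{O(1)}$ that is fixed in Section 5.

## 3. Gaussian Perturbations of Valid Inequalities

Let $B=\mathrm B(f)$ be a base polytope on $k\le N$ elements that lies in the Euclidean unit ball. Put $h=k+1$, and identify $\mathbf R^k$ with the vectors in $\mathbf R^h$ whose last coordinate is zero. For $y\in\mathbf R^k$ write $y^\uparrow=(y,1)$. A vector $w\in\mathbf R^h$ is *valid* if $w\cdot y^\uparrow\le0$ for all $y\in B$. One run of the greedy algorithm decides validity.

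A positive definite $h\times h$ matrix $M$ defines a metric $d(v,v')=\|\chi_v-\chi_{v'}\|_{M^{-1}}$ on the $k$ elements. For $x\in\mathbf R^k$ with coordinate sum zero, let $|x|_d$ be the least cost of an uncapacitated flow with boundary $x$ under the lengths $d$. By LP duality,
$$|x|_d=\max\{\delta\cdot x\mid \delta(v)-\delta(v')\le d(v,v')\text{ for all }v,v'\}. \tag{3.1}$$

The next lemma is a case of Kahane's form of Slepian's inequality [15]; see also [21]. We include the short proof.

**Lemma 3.1:** *Let $X,Y$ be centered Gaussian vectors in $\mathbf R^k$ with $\mathbf E(X_v-X_{v'})^2\le\mathbf E(Y_v-Y_{v'})^2$ for all $v,v'$. Then $\mathbf E\hat f(\pi+X)\le\mathbf E\hat f(\pi+Y)$ for every $\pi$.*

Proof. Let $F$ be the convolution of $\hat f$ with a narrow Gaussian density. Since $\hat f$ is Lipschitz, it suffices to prove the claim for $F$. The second derivatives of $F$ are bounded. By submodularity $F_{vv'}\le0$ for $v\ne v'$, and each row of the Hessian sums to zero because $F$ has constant slope along $\mathbf 1$.

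Take $X,Y$ independent and let $Z_\alpha=\pi+\sqrt{1-\alpha}\,X+\sqrt\alpha\,Y$. Gaussian integration by parts, together with the zero row sums, gives
$$\frac{d}{d\alpha}\mathbf EF(Z_\alpha)=-\frac14\sum_{v\ne v'}\big(\mathbf E(Y_v-Y_{v'})^2-\mathbf E(X_v-X_{v'})^2\big)\,\mathbf EF_{vv'}(Z_\alpha)\ge0. \qquad■$$

**Theorem 3.2:** *Let $M\succeq I/R$ and $0<\theta\le1$, and let $Z$ be a centered Gaussian vector with covariance $M^{-1}$. Suppose $w+\theta Z$ is valid with probability at least $3/4$. Then all $y,y'\in B$ satisfy*
$$w\cdot y^\uparrow+w\cdot y'^\uparrow+\frac{\theta}{2L}\,|y-y'|_d\le1 .$$

Proof. The set $\mathcal A=\{\xi\mid w+\theta M^{-1/2}\xi\text{ is valid}\}$ is closed and convex, and its standard Gaussian measure is at least $3/4$. Every halfspace of that measure contains the ball of radius $1/2$ about the origin, so $\mathcal A$ contains this ball too. In particular, $w$ is valid.

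By convexity, $L\mathcal A=\mathcal A+(L-1)\mathcal A$. This set therefore contains all points within distance $(L-1)/2$ of $\mathcal A$. By Gaussian concentration, $w+(\theta/L)Z$ is invalid with probability at most $e^{-(L-1)^2/8}$.

Let $F(w')=\max_{y\in B}w'\cdot y^\uparrow$. This is $\hat f$ of the first $k$ coordinates plus the last coordinate. Since $w$ is valid, we always have $F(w+(\theta/L)Z)\le\sqrt2\|Z\|$. Also $\mathbf E\|Z\|^2\le hR$. The Cauchy–Schwarz inequality yields
$$\mathbf EF(w+(\theta/L)Z)\le\sqrt{2hR}\;e^{-(L-1)^2/16}\le\tfrac12 .$$

Let $\delta$ attain the maximum in (3.1) for $y-y'$, and let $\zeta$ be a standard normal variable. The increments of $\zeta\delta$ have variance at most $d(v,v')^2=\mathbf E(Z_v-Z_{v'})^2$. Lemma 3.1 thus gives $\mathbf EF(w+(\theta/L)\zeta\delta)\le\frac12$. Bound $F$ from below using $y$ when $\zeta>0$ and $y'$ otherwise. This gives
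$$\tfrac12\,w\cdot y^\uparrow+\tfrac12\,w\cdot y'^\uparrow+\frac{\theta}{L\sqrt{2\pi}}\,|y-y'|_d\le\tfrac12 ,$$
which implies the claim. ■

## 4. Maintaining a Combination

This section describes the structure that replaces the convex combination of extreme bases in [7, 12]. Each block uses it twice, once for bases and once for valid inequalities. The rule for discarding columns is adapted from the cutting plane method of Atkinson and Vaidya [1].

A *combination* in $\mathbf R^h$ consists of nonzero *columns* $a_j$ $(j\in J)$, *weights* $\lambda_j>0$, *reference weights* $\mu_j>0$, and a *remainder* $z\in\mathbf R^h$. It *represents* the vector $s$ and has the *potential* $\Psi$ given by
$$s=\sum_j\lambda_ja_j+z,\qquad \Psi=\sum_j\ln\frac{\mu_j}{\lambda_j}+\frac R2\|z\|^2 .$$
A combination starts with $z=0$. It has either no columns or a single column of norm at least 1 with $\lambda=\mu=1$.

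We keep approximations $\tilde\lambda_j\in[\lambda_j/2,2\lambda_j]$. Let $A$ be the matrix whose columns are the vectors $\tilde\lambda_ja_j$ followed by the columns of $R^{-1/2}I$. Define
$$M=AA^{\mathrm T},\qquad \nabla=\big((-\tilde\lambda_j/\lambda_j)_{j\in J},\ \sqrt R\,z\big),\qquad w=M^{-1}A\nabla,\qquad \xi=\nabla-A^{\mathrm T}w .$$
We call $w$ the *multiplier*. Note that $M\succeq I/R$, and that $\xi=\Pi\nabla$ for the orthogonal projection $\Pi=I-A^{\mathrm T}M^{-1}A$ onto $\ker A$. The *leverage* of column $j$ is $\omega_j=\tilde\lambda_j^2\|a_j\|^2_{M^{-1}}=1-\Pi_{jj}$. Column $j$ is *stale* if $\lambda_j\le\mu_j/2$.

A *move* by $\eta=((\eta_j)_{j\in J},\eta_0)$ adds $\tilde\lambda_j\eta_j$ to each $\lambda_j$ and adds $R^{-1/2}\eta_0$ to $z$. It changes $s$ by $A\eta$. Since $-\ln(1+\alpha)\le-\alpha+\alpha^2$ for $|\alpha|\le\frac12$, a move with $\|\eta\|\le\frac14$ increases $\Psi$ by at most
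$$\nabla\cdot\eta+4\|\eta\|^2. \tag{4.1}$$

Figure 1 describes two operations. Settle leaves $s$ unchanged, and a combination on which it has just finished is *settled*. Advance adds a vector $\Delta$ to $s$ and may also insert a column $a$. It applies if the combination is settled, $\|\Delta\|_{M^{-1}}\le\frac1{16}$, and the new column, if there is one, is *admissible*:
$$a\neq 0\quad\text{and}\quad w\cdot a\ge-\|a\|_{M^{-1}} .$$
The insertion counts as part of the first move of Advance.

```
Settle:
  repeat
    if ‖ξ‖ > 1/8,
        move by −ξ/(64‖ξ‖).
    else if some stale column j has ω_j < 1/100,
        move by −(λ_j/λ̃_j) Π χ_j /(1 − ω_j), and delete column j.
    else
        μ_j ← λ_j for every stale j, and stop.

Advance(Δ):
  Move by AᵀM⁻¹Δ.  Settle.

Advance(Δ, a):
  α ← 1/(16‖a‖_{M⁻¹})
  Move by AᵀM⁻¹(Δ − αa), and insert a with λ = λ̃ = α and μ = α/2.
  Settle.
```
Figure 1: The operations on a combination.

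**Lemma 4.1:** *Each move of* Settle *decreases $\Psi$ by at least $2^{-10}$, and its last step does not increase $\Psi$. The first move of* Advance$(\Delta)$ *increases $\Psi$ by at most $w\cdot\Delta+4\|\Delta\|_{M^{-1}}^2$. The first move of* Advance$(\Delta,a)$ *increases it by at most $w\cdot\Delta-\frac12$. Every move changes $z$ by at most $R^{-1/2}$, and changes the vector $(\ln\lambda_j)$ of the surviving columns by at most 1, in Euclidean norm.*

Proof. By (4.1), the first kind of move in Settle changes $\Psi$ by at most $-\frac1{512}+\frac1{1024}$.

In the second kind, $\eta_j=-\lambda_j/\tilde\lambda_j$, so the weight of column $j$ becomes zero and $\nabla_j\eta_j=1$. The other coordinates of $\eta$ have squared norm
$$(\lambda_j/\tilde\lambda_j)^2\,\frac{\omega_j}{1-\omega_j}\le\frac4{99}<\frac1{16}.$$
Since $\eta\in\ker A$ and $\|\eta\|\le2.02$, we have $\nabla\cdot\eta=\xi\cdot\eta\le0.26$. By (4.1), the remaining terms of $\Psi$ change by at most $0.26-1+\frac{16}{99}<-\frac12$. The deleted term was positive. The last step of Settle replaces positive terms by zero.

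The move $\eta=A^{\mathrm T}M^{-1}\Delta$ has $\|\eta\|=\|\Delta\|_{M^{-1}}$ and $\nabla\cdot\eta=w\cdot\Delta$. This proves the bound for Advance$(\Delta)$. With a new column, we have $\|\eta\|\le\frac18$ and $\nabla\cdot\eta\le w\cdot\Delta+\frac1{16}$. The new term of $\Psi$ is $-\ln2$, and $\frac1{16}+\frac1{16}-\ln2<-\frac12$.

The last assertion holds because $\eta$ has norm at most $\frac14$ apart from the coordinate of a deleted column. ■

Call a combination *bounded* if $\sum_j\lambda_j\|a_j\|\le N^{O(1)}$ at all times and it makes $N^{O(1)}$ moves.

**Lemma 4.2:** *A bounded combination always satisfies $|J|\le hL$ and $\Psi\ge-hL^2$.*

Proof. Order the current columns by the time at which their reference weights were last set, breaking ties arbitrarily. Put $M_j=I/R+\sum_{i<j}\mu_i^2a_ia_i^{\mathrm T}$.

Let $M$ be the matrix in force when $\mu_j$ was set. For an insertion, take the matrix just before the call of Advance. At that time every column $i<j$ had $\lambda_i\ge\mu_i/2$, so $M\succeq M_j/16$. Moreover, $\mu_j\|a_j\|_{M^{-1}}$ equals $\frac1{32}$ for an insertion and is at least $\frac1{20}$ for a reset. Hence
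$$\mu_j^2\|a_j\|^2_{M_j^{-1}}\ge2^{-14}. \tag{4.2}$$
This also holds for an initial column that was never reset.

By (4.2), adding $\mu_j^2a_ja_j^{\mathrm T}$ to $M_j$ multiplies the determinant by at least $1+2^{-14}$. All eigenvalues remain between $1/R$ and $N^{O(1)}$, because $\mu_j$ is at most some past value of $\lambda_j$. Thus $|J|=O(h\log N)\le hL$.

Inequality (4.2) also gives $\mu_j\|a_j\|\ge2^{-7}R^{-1/2}$. Therefore $\ln(\lambda_j/\mu_j)=O(\log N)\le L$ for each $j$, which bounds $\Psi$. ■

**Lemma 4.3:** *Let a bounded combination be settled, and put $\zeta=\sqrt R\,\|z\|$. Then*
$$\Psi\le hL+\tfrac12\zeta^2,\qquad -w\cdot(s-z)\le2hL,\qquad -w\cdot z\le\zeta-\zeta^2,$$
$$\|s\|_{M^{-1}}\le2\sqrt{hL}+\zeta,\qquad \|w\|\le\sqrt R\,(\zeta+1).$$

Proof. No column is stale, which gives the first bound. The definition of $\xi$ says that
$$-\lambda_j\,w\cdot a_j=1+(\lambda_j/\tilde\lambda_j)\xi_j\qquad\text{and}\qquad w=Rz-\sqrt R\,\xi_0 .$$
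With $\|\xi\|\le\frac18$, these give the second, third, and fifth bounds. The fourth holds because $s=A\eta$ for $\eta=((\lambda_j/\tilde\lambda_j)_j,\sqrt R\,z)$, and $\|A\eta\|_{M^{-1}}\le\|\eta\|$. ■

We update the approximations lazily, following [6] and the schedule in [20].

**Lemma 4.4:** *A bounded combination can be maintained, together with $M^{-1}$, $w$, $\xi$ and all leverages, in $\tilde O(h^2)$ amortized time per move.*

Proof. Let $\nu=\lceil\log_2h\rceil$, and number the moves consecutively. After each move, consider every $i\le\nu$ such that $2^i$ divides its number. Set $\tilde\lambda_j:=\lambda_j$ for each $j$ such that $\ln\lambda_j$ had total variation at least $1/(4\nu)$ over the last $2^i$ moves. If $i=\nu$, do this for all $j$.

The time since $\tilde\lambda_j$ was last set splits into at most $2\nu$ aligned dyadic intervals, each with variation below $1/(4\nu)$. Thus $|\ln(\tilde\lambda_j/\lambda_j)|\le\frac12$, as required. By Lemma 4.1, level $i$ changes $\tilde O(4^i)$ approximations once every $2^i$ moves.

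A change of rank $q$ in $M$ is processed by the Woodbury formula if $q\le h$, and by recomputation otherwise. With matrix multiplication of exponent at most $5/2$, this updates $M^{-1}$ and all the numbers $a_j^{\mathrm T}M^{-1}a_j$ in $\tilde O(h^2\sqrt q)$ time. Each level therefore costs $\tilde O(h^2)$ per move. Insertions and deletions have rank one. The remaining work is a constant number of matrix-vector products. ■

## 5. A Scaling Algorithm for the Block Problem

This section proves the following theorem, which needs no integrality.

**Theorem 5.1:** *Suppose that each $B_i$ lies in the unit ball, that a feasible solution of* (BP) *is given, and that $C$ and $1/\varepsilon\ge 1$ are at most $N^{O(1)}$. In $N^{1+o(1)}$ time one can find, except with negligible probability, vectors $x_i$ such that $\sum_ix_i=b$, each $x_i$ is within distance $\varepsilon$ of $B_i$, and $c\cdot x\le\mathrm{OPT}+\varepsilon$.*

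### 5.1. The Scaling Framework

The algorithm starts from the given solution and preserves $\sum_ix_i=b$. It works in *phases*, each with a fixed weight $t$ on the objective. The first phase has $t=1/(2NC)$, and $t$ doubles between phases. The algorithm stops after the first phase with $t\ge N^2/\varepsilon$. We set
$$R=(CN^7/\varepsilon)^2,\qquad \Gamma=1/(\Lambda L^9).$$

All blocks share one instance of the data structure of Theorem 2.2 on the vertex set $V$. Each block owns some edges between its own vertices. For such an edge $e=(v,v')$, put $\chi_e=\chi_v-\chi_{v'}$. A flow $\psi_e$ on $e$ changes the owner's vector $x_i$ by $\psi_e\chi_e$. A circulation therefore preserves $\sum_ix_i$, and it preserves the coordinate sum of each $x_i$.

When discussing one block we drop the index $i$. Its parameters are
$$h=k+1,\qquad \theta=\frac1{\sqrt{hL}},\qquad \sigma=\frac{\theta}{4L^2},\qquad \rho=\frac{\sigma}{\Lambda L^2},\qquad T=\Big\lceil\frac{\Lambda}{\sigma\rho}\Big\rceil .$$
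Note that $T=hN^{o(1)}$ and $\rho^2T=O(L^{-2})$.

Each block has a *primal combination* whose columns have the form $y^\uparrow$ with $y\in B$. It starts with the single column $x^\uparrow$ and is then settled. From now on, $w,M,z,\Psi$ refer to this combination.

For a vector $p'$ with $\|p'\|_M\le1$, the operation Test$(p')$ runs the greedy algorithm to decide whether $w+p'$ is valid. If it is not, the test *fails* and returns a $y\in B$ with $(w+p')\cdot y^\uparrow>0$. In that case $w\cdot y^\uparrow\ge-\|y^\uparrow\|_{M^{-1}}$, so $y^\uparrow$ is admissible.

### 5.2. Epochs and Rounds

The life of a block is divided into *epochs*. During an epoch the primal combination is frozen. It represents $(x^\circ)^\uparrow$, where $x^\circ$ is the value of $x$ at the start of the epoch. We write $\Delta=x-x^\circ$.

The operation Open begins an epoch. It calls Test$(\theta Z)$ for independent centered Gaussian vectors $Z$ with covariance $M^{-1}$. Such a vector is obtained by applying $M^{-1}A$ to a standard normal vector. Since $\|Z\|_M^2$ is a $\chi^2$ variable with $h$ degrees of freedom, $\|\theta Z\|_M\le1$ except with negligible probability.

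Whenever a test fails, Open calls Advance$(0,y^\uparrow)$ and starts again. Once $L$ consecutive tests succeed, it computes the metric $d$ of Section 3 and a spanner $H$ for $d$. It also sets an estimate $\hat\Delta$ of $\Delta$ to zero. During the epoch, the *price* of the block is $w+p$, where
$$p=10\,M^{-1}\hat\Delta .$$

An epoch is divided into *rounds*. A round starts by inserting each edge $e$ of $H$ into the data structure with
$$\ell_e=W\sigma d_e,\qquad g_e=\big(tc+W(w+p)\big)\cdot\chi_e ,$$
where $d_e=\|\chi_e\|_{M^{-1}}$. The *volume* of the round is $\sum_{e\in H}d_e|\psi_e|$, where $\psi$ is the current flow on these edges. The round is *complete* as soon as this sum, computed from the reported flows, reaches $\frac32\rho$.

Since $W\ge\frac23h^2$, our choice of $\Gamma$ gives $(|H|+1)\Gamma/(W\sigma)\le\rho/4$. This bounds the reporting error plus the effect of one augmentation. Hence the volume never exceeds $2\rho$, and a complete round has volume at least $\rho$.

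When a round is complete, we delete its edges and read their flows. The round has changed $x$ by $D=\sum_e\psi_e\chi_e$. We pick one edge $e$ with probability proportional to $d_e|\psi_e|$, and add to $\hat\Delta$ the vector
$$\hat D=\operatorname{sign}(\psi_e)\cdot(\text{volume})\cdot\chi_e/d_e .$$
Then $\mathbf E\hat D=D$, and both vectors have $M^{-1}$-norm at most $2\rho$. Since $\hat D$ has two nonzero entries, $p$ and $\|\hat\Delta\|_{M^{-1}}$ can be updated in $O(h)$ time.

If now $\|\hat\Delta\|_{M^{-1}}\ge\frac1{100}$, or if the epoch has had $T$ rounds, the epoch ends. Otherwise a new round starts. Thus $\|p\|_M\le\frac1{10}$ in every round.

The operation Close ends an epoch, possibly in the middle of a round. It deletes any remaining edges of the block, computes $\Delta$ exactly, and calls Advance$(\Delta)$. The variant Close$(y)$ calls Advance$(\Delta,y^\uparrow)$ instead.

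### 5.3. The Audit

The tests in Open check the multiplier $w$, but not the prices $w+p$ that arise later in the epoch. We control these on average.

Each phase has a *clock* $\tau$ that runs from 0 to 1. It advances only while the data structure is stalled. Let $o$ be the last unit vector of $\mathbf R^h$. The *quote* of a block is
$$q=w-o+2p .$$
Our aim is to make $\int_0^1q\,d\tau$ nearly valid.

For this purpose each block has a second combination, its *audit*, which starts empty in every phase. Each column $a$ of the audit will satisfy
$$a\cdot y^\uparrow\le-1\qquad\text{for all }y\in B. \tag{5.1}$$
Let $w'$ and $M'$ be the multiplier and the matrix of the audit, and put $\beta=-(w-o)\cdot w'$. The block records
$$\Delta'=\int q\,d\tau\qquad\text{and}\qquad\kappa=\int\beta\,d\tau,$$
both taken since the audit's last Advance. Whenever $\kappa$ reaches $\frac1{64}$, it calls Advance$(\Delta')$ on the audit.

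A *conflict* is a pair $(p',p'')$ with
$$\|p'\|_M\le1,\qquad\|p''\|_{M'}\le1,\qquad(w-o+p')\cdot(w'+p'')\ge0 .$$
In $\tilde O(h^2)$ time we can either find a conflict or establish that
$$\|w'\|_{M^{-1}}<\beta,\qquad\|w-o\|_{M'^{-1}}<\beta,\qquad\max\{p'\cdot p''\mid\|p'\|_M\le1,\ \|p''\|_{M'}\le1\}\le2\beta. \tag{5.2}$$

To see this, suppose the first inequality fails. Then there is a conflict with $p''=0$ and $p'$ a multiple of $M^{-1}w'$. The second inequality is symmetric. The maximum in the third is the largest singular value of $(M^{-1}A)^{\mathrm T}(M'^{-1}A')$, where $M'=A'A'^{\mathrm T}$. Except with negligible probability, $O(L)$ steps of the power method from a random start find a pair attaining half of this maximum. If that pair has $p'\cdot p''\ge\beta$, then $(p',p'')$ or $(-p',-p'')$ is a conflict. Otherwise the third inequality holds.

The operation Reconcile repeats the following step until (5.2) is established. It finds a conflict and calls Test$(p')$.

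- If the test fails and returns $y$, it calls Close$(y)$ and then Open.
- If the test succeeds, then $a=w-o+p'$ satisfies (5.1). Also $w'\cdot a\ge-p''\cdot a\ge-\|a\|_{M'^{-1}}$, so $a$ is admissible for the audit. Reconcile calls Advance$(\Delta',a)$ on the audit.

Either outcome gives one of the two combinations a new column.

### 5.4. A Scaling Phase

Figure 2 describes a phase. The quantities $q$ and $\beta$ of a block change only when that block is processed, so we update $\Delta'$ and $\kappa$ only at those moments. A heap stores the clock time at which each $\kappa$ will reach $\frac1{64}$.

```
Phase(t):

  τ ← 0
  for each block: start an empty audit, Open, Reconcile.

  while τ < 1,
    Augment.
    if it added a circulation,
      for each block whose round is complete,
        sample D̂ and update Δ̂ and p.
        if ‖Δ̂‖_{M⁻¹} ≥ 1/100 or the epoch has had T rounds,
          Close, Open, Reconcile.
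        else start a new round.
    else  [stall]
      increase τ until τ = 1 or some block has κ = 1/64.
      for each block with κ = 1/64,
        call Advance(Δ′) on its audit, Reconcile.

  for each block: Close.
```
Figure 2: A scaling phase.

### 5.5. Correctness and Complexity

We analyze the first $N^2$ time steps of the execution, and will find that it ends before then. We assume that no negligible event occurs.

If $w+\theta Z$ is valid with probability less than $3/4$, then $L$ consecutive tests succeed only with negligible probability. Hence *the hypothesis of Theorem 3.2 holds in every epoch*.

By Lemma 4.1, every remainder has norm at most $2N^2/\sqrt R\le\frac12$. Suppose a primal combination represents $(x^\circ)^\uparrow$. Its last coordinate gives $\sum_j\lambda_j=1-z_h\in[\frac12,2]$, so the combination is bounded. Normalizing the weights, we obtain a base $\bar y\in B$ with
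$$\sum_j\lambda_ja_j=(1-z_h)\,\bar y^\uparrow,\qquad\|\bar y-x^\circ\|\le2\|z\|\le\frac{4\varepsilon}{CN^5}. \tag{5.3}$$

Let $S$ be the amount charged by a block in its current epoch. This is the sum of $(w+p)\cdot D$ over its rounds, including the current one, where $p$ takes its value in the respective round.

**Lemma 5.2:** *Except with negligible probability, at all times in all epochs,*
$$\|\Delta-\hat\Delta\|_{M^{-1}}=O(L^{-1/2}),\qquad S=w\cdot\Delta+5\|\hat\Delta\|^2_{M^{-1}}+O(L^{-1/2}).$$
*In particular $\|\Delta\|_{M^{-1}}\le\frac1{16}$, so* Close *is always applicable.*

Proof. All norms and inner products in this proof are those of $M^{-1}$. Index the complete rounds of an epoch by $j$, and let $\hat\Delta_j$ be the estimate after round $j$. The sums
$$\sum_j(D_j-\hat D_j)\qquad\text{and}\qquad\sum_j\langle\hat\Delta_{j-1},D_j-\hat D_j\rangle$$
are martingales with at most $T$ increments, each of norm at most $4\rho$. By Azuma's inequality in Hilbert space [22], such a martingale ever exceeds $4\rho\sqrt{TL}=O(L^{-1/2})$ in norm with probability at most $2e^{-L/2}$. An incomplete round contributes $O(\rho)$. This proves the first claim.

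For the second claim, we have $S-w\cdot\Delta=10\sum_j\langle\hat\Delta_{j-1},D_j\rangle+O(\rho)$. The second martingale allows us to replace $D_j$ by $\hat D_j$. Finally,
$$2\sum_j\langle\hat\Delta_{j-1},\hat D_j\rangle=\|\hat\Delta\|^2-\sum_j\|\hat D_j\|^2=\|\hat\Delta\|^2-O(\rho^2T). \qquad■$$

**Lemma 5.3:** *In each phase, every call of* Advance *on an audit is applicable, and the audit makes $O(hL^2)$ moves. At the end of the phase, $\int_0^1q\cdot y^\uparrow\,d\tau\le1$ for all $y\in B$.*

Proof. While the clock runs, (5.2) holds and $\|2p\|_M\le\frac12$. Hence
$$w'\cdot q\le-\beta/2\qquad\text{and}\qquad\|q\|_{M'^{-1}}\le2\beta .$$
Between two calls of Advance, $w'$ and $M'$ are fixed. Integrating gives $w'\cdot\Delta'\le-\kappa/2$ and $\|\Delta'\|_{M'^{-1}}\le2\kappa\le\frac1{32}$. So Advance applies.

By Lemma 4.1, a call with $\kappa=\frac1{64}$ changes the potential of the audit by at most $-\kappa/2+16\kappa^2=-\frac1{256}$. A call with a new column changes it by at most $-\frac12$. Thus every move of the audit decreases its potential by a constant.

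The audit represents an integral $s'$ of quotes. By Lemma 4.3, quotes and audit columns have norm $N^{O(1)}$. Let $z'$ be the remainder of the audit. By (5.1), its weights sum to at most $-(s'-z')\cdot y^\uparrow\le N^{O(1)}$, for any $y\in B$. So the audit is bounded. Its potential starts at zero, and Lemma 4.2 limits it to $O(hL^2)$ moves.

One further Advance at the end of the phase would write $\int_0^1q\,d\tau$ as a nonnegative combination of valid vectors plus a remainder of norm at most $\frac12$. Since $\|y^\uparrow\|\le\sqrt2$, the last claim follows. ■

The next lemma is where Theorem 3.2 enters. It bounds the cost of moving $x$ to an arbitrary base, as seen by the data structure, in terms of the quote.

**Lemma 5.4:** *At every time in a round, and for every $y\in B$,*
$$(w+p)\cdot(y-x)+\sigma L\,|y-x|_d+\Psi+S\ \le\ \tfrac12\,q\cdot y^\uparrow+O(\Lambda hL).$$

Proof. Put $s=(x^\circ)^\uparrow$ and $\zeta=\sqrt R\,\|z\|$. We have $y-x=y^\uparrow-s-\Delta$ and $q\cdot y^\uparrow=(w+2p)\cdot y^\uparrow-1$. Therefore
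$$(w+p)\cdot(y-x)+S=\tfrac12\,q\cdot y^\uparrow+\tfrac12+\tfrac12\,w\cdot y^\uparrow-w\cdot s-p\cdot(s+\Delta)+(S-w\cdot\Delta).$$
Lemmas 4.3 and 5.2 give
$$-w\cdot s\le2hL+\zeta-\zeta^2,\qquad -p\cdot(s+\Delta)\le hL+\zeta,\qquad S-w\cdot\Delta\le1,\qquad\Psi\le hL+\tfrac12\zeta^2 .$$

Let $\bar y$ be as in (5.3). We use $|y-x|_d\le|y-\bar y|_d+|\bar y-x^\circ|_d+|\Delta|_d$ and bound the three terms in turn.

Lemma 4.3 gives $-w\cdot\bar y^\uparrow\le4hL$. Since $\sigma L=\theta/(4L)$, Theorem 3.2 applied to $y$ and $\bar y$ yields
$$\tfrac12\,w\cdot y^\uparrow+\sigma L\,|y-\bar y|_d\le\tfrac12+2hL .$$

All distances in $d$ are at most $\sqrt{2R}$. Hence $|\bar y-x^\circ|_d\le\sqrt{hR}\,\|\bar y-x^\circ\|\le2\sqrt h\,\zeta$, and so $\sigma L|\bar y-x^\circ|_d\le\zeta$.

The epoch has at most $T$ rounds, each of volume at most $2\rho$. Hence $\sigma L|\Delta|_d\le2\sigma L\rho T=O(\Lambda L)$.

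Adding these bounds, the terms that involve $\zeta$ sum to $3\zeta-\frac12\zeta^2\le\frac92$. ■

We now define the global potential. Let $P_i$ be the sum of $\ell_e|\psi_e|$ over the edges $e$ of block $i$ and over all circulations $\psi$ added during its current epoch. Put $K_i=\frac12\min\{1,P_i/(\Lambda W_i)\}$. Between epochs, $S_i=K_i=0$. Define
$$\Phi=t\,(c\cdot x-\mathrm{OPT})+\sum_iW_i(\Psi_i+S_i+K_i).$$

**Lemma 5.5:** *Apart from the final calls of* Close, *which add $O(N)$ in total, $\Phi$ does not increase during a phase. Each augmentation decreases $\Phi$ by at least $\Gamma/(2\Lambda)$. Each move of the primal combination of block $i$, other than the first move of its final* Close, *decreases $\Phi$ by $\Omega(W_i)$. At all times $\Phi\ge-\tilde O(N)$.*

Proof. By the definition of the gradients, a circulation $\psi$ changes $t\,c\cdot x+\sum_iW_iS_i$ by exactly $g\cdot\psi\le-\Gamma/\Lambda$. It increases $\sum_iW_iK_i$ by at most $\Gamma/(2\Lambda)$.

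Lemma 4.1 covers the moves of Settle and the insertions made by Open. It remains to consider the first move of Close, which also resets $S$ and $K$. By Lemmas 4.1 and 5.2, Close$(y)$ changes $\Psi+S+K$ by at most $-\frac12+o(1)$. Without a new column, the change is at most
$$4\|\Delta\|_{M^{-1}}^2-5\|\hat\Delta\|_{M^{-1}}^2-K+o(1)=-\|\hat\Delta\|^2_{M^{-1}}-K+o(1).$$
This is always at most $o(1)$. It is $-\Omega(1)$ if $\|\hat\Delta\|_{M^{-1}}\ge\frac1{100}$. If instead the epoch had $T$ complete rounds, then $P\ge TW\sigma\rho\ge\Lambda W$. In that case $K=\frac12$, and the change is again $-\Omega(1)$.

For the lower bound, imagine making the first move of Close in every block that is in an epoch. This increases $\Phi$ by $O(N)$. Afterwards $\Psi_i\ge-h_iL^2$ by Lemma 4.2. Also $t(c\cdot x-\mathrm{OPT})\ge-1$, by (5.3), Lemma 2.1, and $t\le2N^2/\varepsilon$. ■

**Lemma 5.6:** *At the end of each phase, both $\Phi$ and $t(c\cdot x-\mathrm{OPT})$ are at most $\tilde O(\Lambda N)$.*

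Proof. Fix an optimal solution $x^*$, and consider a moment at which the clock is running. For each block, route $x_i^*-x_i$ on its spanner by a flow with $\sum_ed_e|\psi_e|\le L|x_i^*-x_i|_{d_i}$. These flows together form a circulation, because $\sum_i(x^*_i-x_i)=0$. The data structure is stalled, so (2.1) gives
$$t(c\cdot x-\mathrm{OPT})\le\sum_iW_i\Big((w_i+p_i)\cdot(x_i^*-x_i)+\sigma_iL\,|x_i^*-x_i|_{d_i}\Big).$$
By Lemma 5.4,
$$\Phi\le\tfrac12\sum_iW_i\;q_i\cdot(x_i^*)^\uparrow+O(\Lambda NL).$$
Integrating over the clock and applying Lemma 5.3, we obtain $\int_0^1\Phi\,d\tau\le O(\Lambda NL)$. By Lemma 5.5, the final value of $\Phi$ exceeds this average by at most $O(N)$.

At the end of the phase $S_i=K_i=0$ and $\Psi_i\ge-h_iL^2$. The bound on $t(c\cdot x-\mathrm{OPT})$ follows. ■

**Proof of Theorem 5.1.** The first phase starts with $\Phi\le1$. Doubling $t$ adds $t(c\cdot x-\mathrm{OPT})$ to $\Phi$. By Lemma 5.6, every later phase therefore starts with $\Phi\le\tilde O(\Lambda N)$.

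By Lemma 5.5, a phase makes $\tilde O(\Lambda^2N/\Gamma)=N^{1+o(1)}$ augmentations. Let $n_i$ be the number of moves made in the phase by the two combinations of block $i$. Lemmas 5.3 and 5.5 give
$$\sum_iW_in_i=\tilde O(\Lambda N).$$
The initial calls of Settle obey the same bound, by Lemmas 4.1 and 4.2. Each stall other than the last is followed by a move of an audit.

Apart from the augmentations, we charge all work in a block to its moves.

- A move takes $\tilde O(h^2)$ amortized time, by Lemma 4.4.
- For each move there are $O(L)$ tests, and $O(1)$ spanner computations and searches for a conflict. These take $\tilde O(k\gamma+k^2)=\tilde O(W)$ time.
- Each epoch ends with a move and has at most $T$ rounds. A round needs $\tilde O(h)$ arithmetic operations and $\tilde O(h)$ edge insertions and deletions. The rounds of an epoch thus take $\tilde O(Th\Lambda)\le WN^{o(1)}$ time.

A phase therefore takes $N^{1+o(1)}$ time. There are $O(\log N)$ phases, so the algorithm does end within $N^2$ steps.

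In the last phase $t\ge N^2/\varepsilon$, so Lemma 5.6 gives $c\cdot x\le\mathrm{OPT}+\varepsilon$. By (5.3), each $x_i$ is within $\varepsilon$ of $B_i$. ■

## 6. Minimum Cost Submodular Flow

We now derive Theorem 1.1. Let $U=N^{O(1)}$ bound the absolute values of all the data. We may assume that each vertex lies on an arc or in some $V_i$, so that $n=O(N)$.

### 6.1. Initialization

Compute an extreme base $y_i$ of each $f_i$, and put $\varphi=l$. The discrepancy $\sum_iy_i-\partial\varphi$ is integral and has coordinate sum zero.

Add a new vertex, and join it by an artificial arc to each vertex of nonzero discrepancy. Give this arc lower bound zero. Choose its direction and capacity so that saturating it cancels the discrepancy. This yields a feasible solution of the enlarged instance.

Give each artificial arc the cost $2mU^2+1$. The polytope of submodular flows is integral [9]. Hence an integral optimum of the enlarged instance uses an artificial arc if and only if the original instance is infeasible. If it uses none, it is optimal for the original instance.

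### 6.2. Obtaining the Flow

Let $m$ and $U$ now refer to the enlarged instance. As in [5, 19], we make the optimum unique by a random perturbation.

The isolation lemma of Klivans and Spielman [16] states the following. Let $m$ weights be independent and uniform in $\{0,\dots,Q\}$. Then any fixed nonempty set of integer vectors in $[-U,U]^m$ has a unique member of least weight, with probability at least $1-2mU/Q$.

Take $Q=N^{O(1)}$ large, multiply $c$ by $2mUQ+1$, and add such weights. Call the result $c'$. With high probability, $c'$ has a unique optimal vertex $\varphi^*$. This vertex is also optimal for $c$, and every other vertex costs at least 1 more under $c'$. Consequently $\varphi^*$ remains optimal if any one entry of $c'$ is changed by $\pm1/(2U)$.

Write the instance in the form (BP), and scale all blocks by a common factor $N^{-O(1)}$ so that they lie in the unit ball. Apply Theorem 5.1, undo the scaling, and read $\varphi$ from the blocks of the arcs. Then $c'\cdot(\varphi-\varphi^*)\le N^{O(1)}\varepsilon$. For each arc $e$, Lemma 2.1 applied to the two modified cost vectors gives
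$$c'\cdot(\varphi-\varphi^*)\pm\frac{\varphi(e)-\varphi^*(e)}{2U}\ge-N^{O(1)}\varepsilon .$$
The exponents here do not depend on $\varepsilon$. So for a suitable $\varepsilon=N^{-O(1)}$ we have $\|\varphi-\varphi^*\|_\infty<\frac12$, and rounding $\varphi$ gives $\varphi^*$.

### 6.3. Obtaining the Prices

Return to the original instance and assume it is feasible. For $\pi\in\mathbf R^V$ and $e=(v,v')$, let $c_\pi(e)=c(e)+\pi(v)-\pi(v')$. The optimal prices are the maximizers of the dual function
$$\mathcal D(\pi)=\sum_{e\in E}\ \min_{l(e)\le\alpha\le u(e)}c_\pi(e)\,\alpha\;-\;\hat f(\pi).$$
This function is unchanged by adding a constant to $\pi$.

Complementary slackness with a fixed optimal flow describes the maximizers by difference constraints with right-hand sides $0$ or $\pm c(e)$; see [12, Section 5.1]. So there is a pointwise smallest nonnegative maximizer $\pi^*$. It is integral, and its entries are at most $nU$. We find all its entries by simultaneous binary search.

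**Lemma 6.1:** *Let a threshold $\vartheta(v)\in(\mathbf Z+\frac12)\cap[0,nU]$ be given for each $v$. One optimal flow computation, on an instance with $3n$ more arcs and polynomially bounded integer data, decides for every $v$ whether $\pi^*(v)>\vartheta(v)$.*

Proof. Let $\delta=1/(5n^2U)$. Add a vertex $v_0$, and for each $v$ add three arcs with lower bound zero:

- an arc $(v_0,v)$ of cost $0$ and capacity $\delta$;
- an arc $(v_0,v)$ of cost $\vartheta(v)$ and capacity $\delta$;
- an arc $(v,v_0)$ of cost $0$ and capacity $2n\delta$.

The data become integral after scaling. With $\pi(v_0)=0$, the new dual function is $\mathcal D(\pi)-\delta\mathcal H(\pi)$, where
$$\mathcal H(\pi)=\sum_v\Big(\pi(v)^++(\pi(v)-\vartheta(v))^++2n\,(-\pi(v))^+\Big)\ge0 .$$

The costs are half-integral, so the new dual has a half-integral maximizer $\pi$. Then $\mathcal D(\pi)\in\frac12\mathbf Z$, and
$$\mathcal D(\pi)\ge\mathcal D(\pi^*)-\delta\mathcal H(\pi^*)>\mathcal D(\pi^*)-\tfrac12 .$$
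So $\pi$ maximizes $\mathcal D$, and it minimizes $\mathcal H$ among the maximizers of $\mathcal D$.

If $\pi$ had a negative entry, adding a small constant to its entries on $V$ would decrease $\mathcal H$. Hence $\pi\ge0$, and so $\pi\ge\pi^*$. Since $\mathcal H$ is strictly increasing on nonnegative vectors, $\pi=\pi^*$.

By complementary slackness, every optimal flow saturates the arc of cost $\vartheta(v)$ if $\pi^*(v)>\vartheta(v)$, and leaves it empty otherwise. ■

Thus $O(\log nU)$ further flow computations determine $\pi^*$. This completes the proof of Theorem 1.1.

### 6.4. Two Special Cases

**Proof of Corollary 1.2.** Add a vertex $v_0$ and a summand on $\{v_0\}$ with value $-f(V)$. For each $v\in V$, add an arc $(v,v_0)$ of cost 0 and an arc $(v_0,v)$ of cost 1. Give both arcs lower bound 0 and capacity $2rU+1$. The entries of a base of $f$ have absolute value at most $2rU$, so the instance is feasible.

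With $\pi(v_0)=0$, its dual function is
$$-\hat f(\pi)-(2rU+1)\sum_v\operatorname{dist}(\pi(v),[0,1]).$$
The function $\hat f$ is $2rU$-Lipschitz in each coordinate, so every maximizer lies in $[0,1]^V$. Take the integral optimal prices from Theorem 1.1, and shift them so that $\pi(v_0)=0$. They then form the indicator vector of a set $X$. Since $\hat f$ agrees with $f$ on indicator vectors, $X$ minimizes $f$. ■

In a *polymatroidal network* [14, 18], the flow on the arcs leaving each vertex $v$ must lie in a polymatroid, and so must the flow on the arcs entering $v$. To put this in the form (SF), give each arc a private tail and a private head.

Let $g$ be the rank function for the arcs leaving $v$, viewed as a function of their tails. On these tails together with $v$, define a summand with value $g(X)$ if $v\notin X$ and value $0$ otherwise. It is submodular because $g$ is monotone. Its bases are the vectors of the polymatroid, with minus their sum in coordinate $v$. Use the negative of the corresponding base polytope for the entering arcs, and encode supplies by summands on single vertices.

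Suppose the data are polynomially bounded integers, and the rank functions at $v$ take time $\gamma_v$ to evaluate. Theorem 1.1 then finds a minimum cost polymatroidal flow, with high probability, in time
$$\Big(\sum_v\big(\deg(v)^2\gamma_v+\deg(v)^3\big)\Big)^{1+o(1)} .$$
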